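# Outlier-Robust Estimation: Inapproximability from Two Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation from data with outliers is commonly formulated as *Generalized Maximum Consensus* (G-MC) or *Generalized Truncated Least Squares* (G-TLS). Antonante, Tzoumas, Yang, and Carlone proved that both problems are inapproximable in quasi-polynomial time, even for linear measurements with noiseless inliers and a known number of outliers. Their argument uses the hardness of variable selection, which rests on the PCP theorem and parallel repetition. We give a short, self-contained proof whose only input from complexity theory is the NP-completeness of 1-in-3 SAT. One system of linear equations creates a gap of $3/2$, and a standard product amplifies it. The analysis uses two facts: a point mass has zero variance, and a univariate quadratic is determined by three values. The reduction is deterministic, treats G-MC and G-TLS together, and allows any polynomial slack in the residual error.

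## I. Introduction

Perception systems in robotics and vision must estimate unknown quantities from measurements, some of which are grossly wrong. A robust estimator therefore has two goals: to reject few measurements, and to fit the remaining ones well. Antonante *et al.* [1] showed that, in the worst case, no quasi-polynomial algorithm comes close to both goals, under a standard complexity assumption.

The proof in [1] reduces from variable selection, whose inapproximability is due to Foster, Karloff, and Thaler [2]. That result combines the PCP theorem, Raz's parallel repetition theorem, and a probabilistic construction of set systems. Recent reductions for related sparsity problems over the reals avoid PCPs, but use Littlewood–Offord theory [3] or low-degree testing [4] instead.

**Contributions.** This paper proves the full inapproximability theorem of [1] without any of these tools. Sections II and III state the problems and the theorem. The proof has three steps.

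**1. Creating a Gap.** Section IV-B encodes a 1-in-3 SAT formula by tables of real numbers, with linear constraints on their sums and first two moments. If the formula is satisfiable, one nonzero entry per table suffices. Otherwise, at least half of the tables need two entries of non-negligible size.

**2. Amplifying the Gap.** Section IV-C takes products, which turn the gap $3/2$ into $(3/2)^k$.

**3. Reading Entries as Residuals.** After rescaling, every non-negligible entry is a measurement that must be rejected. This gives the theorem for both formulations and both norms (Appendix 2).

**Novelty with respect to Previous Work.** Tables whose moments are constrained to be low-degree polynomials appear in OpenAI's reduction for the closest vector problem [5]. The plan of creating a constant gap without PCPs and then taking products follows [3]. What we add is the observation that two moments suffice over the reals. No assignment then has to be decoded from the tables, and the argument tolerates nonzero residuals. Section V gives a fuller comparison, and the appendices contain all proofs.

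## II. Outlier-Robust Estimation: The G-MC and G-TLS Formulations

We use the following notation:

- $\mathcal M=\{1,\dots,m\}$ is the set of measurements, and $\mathcal O\subseteq\mathcal M$ is the set rejected as outliers;
- $r_i(\mathbf x)=|y_i-\mathbf a_i^{\mathsf T}\mathbf x|$ is the residual of measurement $i$ at $\mathbf x\in\mathbb R^d$, where $y_i$ and $\mathbf a_i$ are rational;
- $\rho(\mathbf x,\mathcal O)=\|(r_i(\mathbf x))_{i\in\mathcal M\setminus\mathcal O}\|_\ell$ is the *inlier error*, where $\ell\in\{2,\infty\}$ and the empty vector has norm zero;
- logarithms are in base 2.

The formulations in [1] allow general residuals. Hardness for linear residuals implies hardness in general.

**Problem 1 (Generalized Maximum Consensus).** Given $\tau\ge0$, solve
$$\min_{\mathbf x,\,\mathcal O}\ |\mathcal O|\quad\text{s.t.}\quad\rho(\mathbf x,\mathcal O)\le\tau.\tag{G-MC}$$

**Problem 2 (Generalized Truncated Least Squares).** Given $\epsilon>0$, solve
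$$\min_{\mathbf x,\,\mathcal O}\ \nu_\ell(\mathcal O)\,\rho^2(\mathbf x,\mathcal O)+\epsilon^2|\mathcal O|,\tag{G-TLS}$$
where $\nu_2(\mathcal O)=1$ and $\nu_\infty(\mathcal O)=|\mathcal M\setminus\mathcal O|$.

G-MC is maximum consensus for $\ell=\infty$ and minimally trimmed squares for $\ell=2$. G-TLS is truncated least squares for $\ell=2$.

## III. Inapproximability of G-MC and G-TLS

We first recall the notion of approximation used in [1].

**Definition 1 ($(\lambda,p)$-Approximation).** A pair $(\mathbf x,\mathcal O)$ is a *$(\lambda,p)$-approximation* for an instance of G-MC or G-TLS if, for some optimal solution $(\mathbf x^\star,\mathcal O^\star)$,
$$|\mathcal O|\le\lambda|\mathcal O^\star|\qquad\text{and}\qquad\rho^2(\mathbf x,\mathcal O)\le\rho^2(\mathbf x^\star,\mathcal O^\star)+p.$$

An algorithm is *quasi-polynomial* if it runs in time $2^{(\log n)^{O(1)}}$ on inputs of length $n$. Randomized algorithms must succeed with probability at least $2/3$.

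**Theorem 2 (Inapproximability of G-MC and G-TLS).** *Fix $\delta\in(0,1)$, a polynomial $p\ge0$, a norm $\ell\in\{2,\infty\}$, and rational thresholds $\tau\ge0$ and $\epsilon>0$. Let*
$$\lambda(m)=2^{\log^{1-\delta}m}.$$
*Unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(n^{\mathrm{poly}\log n})$, neither G-MC nor G-TLS admits a randomized quasi-polynomial algorithm that finds a $(\lambda(m),p(m))$-approximation. This remains true if the algorithm is (i) given the number of outliers in an optimal solution, and (ii) promised that this solution has zero inlier error.*

*For deterministic algorithms, it suffices to assume $\mathsf{NP}\not\subseteq\mathsf{DTIME}(n^{\mathrm{poly}\log n})$.*

Theorem 2 contains the theorem of [1], which asserts hardness for some $\lambda=2^{\Omega(\log^{1-\delta}m)}$, some polynomial $p$, and thresholds chosen by the reduction.

## IV. The Two-Moment Reduction

As $\mathbf x$ varies, the vector of signed residuals $\mathbf y-\mathbf A\mathbf x$ ranges over an affine subspace of $\mathbb R^m$. Conversely, any affine subspace written as $\{\mathbf y-\mathbf A\mathbf x\}$, with rational $\mathbf y$ and $\mathbf A$, defines a set of linear measurements. We therefore construct subspaces and track one property of them.

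**Definition 3 (Heavy Subspace).** An affine subspace is *$(K,\eta)$-heavy* if each of its vectors has at least $K$ entries of absolute value at least $\eta$.

We reduce from the following NP-complete problem [6], [7, problem LO4].

**Problem 3 (Positive 1-in-3 SAT).** A *formula* is a list of triples of variables. Decide whether it is *satisfiable*, that is, whether some zero-one assignment makes every triple sum to $1$.

### A. Gentle Start: One Table per Variable

The equations of Problem 3 are linear, so the only difficulty is to force each value to be zero or one. Call a list of reals $(z_j)$, indexed by finitely many integers and summing to $1$, a *table*. Its entries may be negative. Its moments
$$P=\sum_j jz_j,\qquad Q=\sum_j j^2z_j$$
are linear in the entries. If only one entry is nonzero, the *variance* $Q-P^2$ vanishes. Hence, under the linear constraint $Q=P$, any value $P\notin\{0,1\}$ costs a second nonzero entry.

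**Example 4 (Fractional Values Cost More).** Take four variables and all four triples of them. The only real solution gives each variable the value $1/3$. A table with $P=Q=1/3$ has variance $2/9$, so it has at least two nonzero entries.

One table per variable gives only a tiny gap, since a large unsatisfiable formula may have a real solution with few fractional values. The remedy is to make $P$ and $Q$ low-degree polynomials in the index of the table. A single fractional value then makes $Q-P^2$ a nonzero polynomial, which affects many tables.

### B. Beyond One Table per Variable: A Constant Gap

Consider a formula of length $n\ge2$, and let $h=\lceil\log n\rceil$. Name its variables by distinct points of $\{0,1\}^h$, and treat unused points as variables that occur in no triple. Define
$$\mathcal G=\{0,\dots,4h-1\}^h,\quad T=|\mathcal G|,\quad\mathcal J=\{-T^2,\dots,T^2\},\quad L=|\mathcal J|,\quad N=TL.$$

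We use one table $(z_{\mathbf t,j})_{j\in\mathcal J}$ for each $\mathbf t\in\mathcal G$. Let $\mathcal V$ be the set of $\mathbf z\in\mathbb R^{\mathcal G\times\mathcal J}=\mathbb R^N$ for which there exist real $h$-variate polynomials $P$, of degree at most $1$ in each variable, and $Q$, of degree at most $2$ in each variable, such that

$$P(\mathbf u)+P(\mathbf v)+P(\mathbf w)=1\qquad\text{for every triple }\{\mathbf u,\mathbf v,\mathbf w\}\text{ of the formula},\tag{1}$$

$$Q(\mathbf u)=P(\mathbf u)\qquad\text{for every }\mathbf u\in\{0,1\}^h,\tag{2}$$

$$\sum_{j\in\mathcal J}z_{\mathbf t,j}\,(1,\ j,\ j^2)=(1,\ P(\mathbf t),\ Q(\mathbf t))\qquad\text{for every }\mathbf t\in\mathcal G.\tag{3}$$

Eqs. (1)–(3) form a linear system of size $\mathrm{poly}(N)$, with integer coefficients, in $\mathbf z$ and the coefficients of $P$ and $Q$. The set $\mathcal V$ is a coordinate projection of its solution set. In time $\mathrm{poly}(N)$, Gaussian elimination therefore either finds that $\mathcal V$ is empty or writes it as $\{\mathbf y-\mathbf A\mathbf x\}$ with at most $N$ unknowns.

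**Proposition 5 (Two Moments Give a Gap of $3/2$).** *Let $\eta=N^{-4}$.*

- *(a) $\mathcal V$ is $(T,\eta)$-heavy.*
- *(b) If the formula is satisfiable, $\mathcal V$ contains a zero-one vector with exactly $T$ ones.*
- *(c) If the formula is unsatisfiable, $\mathcal V$ is $(3T/2,\eta)$-heavy.*

### C. Gap Amplification

Let $\mathcal U=\{\mathbf y-\mathbf A\mathbf x\}\subseteq\mathbb R^N$ and $\mathcal U'=\{\mathbf y'-\mathbf A'\mathbf x'\}\subseteq\mathbb R^{N'}$. Their *product* $\mathcal U\circ\mathcal U'\subseteq\mathbb R^{NN'}$ consists of the vectors made of the $N$ blocks
$$(\mathbf y-\mathbf A\mathbf x)_i\,\mathbf y'-\mathbf A'\mathbf x'_i,\qquad i=1,\dots,N,\tag{4}$$
as $\mathbf x,\mathbf x'_1,\dots,\mathbf x'_N$ vary independently. Eq. (4) is affine in these unknowns, so it again defines linear measurements.

**Proposition 6 (Products Multiply the Gap).** *The product $\mathcal U\circ\mathcal U'$ contains $\mathbf z\otimes\mathbf z'$ for all $\mathbf z\in\mathcal U$ and $\mathbf z'\in\mathcal U'$. If $\mathcal U$ is $(K,\eta)$-heavy and $\mathcal U'$ is $(K',\eta')$-heavy, with $\eta,\eta'>0$, then $\mathcal U\circ\mathcal U'$ is $(KK',\eta\eta')$-heavy.*

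The hard instances in Theorem 2 are repeated products of $\mathcal V$ with itself, rescaled by a factor polynomial in the number of measurements.

## V. Extended Literature Review

### A. Hardness in Robust Estimation and Regression

Chin *et al.* [8] study the hardness of maximum consensus for polynomial-time algorithms. Tzoumas *et al.* [9] prove quasi-polynomial inapproximability for minimally trimmed squares, and [1] extends it to G-MC and G-TLS. Both of the latter proofs reduce from variable selection [2].

When inliers must be fitted exactly, the task is to minimize the number of unsatisfied linear equations. Arora *et al.* [10] obtain the factor $2^{\log^{1-\delta}m}$ for this problem using PCPs. Eq. (4) is the standard self-improvement product for such problems, which to our knowledge goes back to [10]. Proposition 6 only adds the tracking of magnitudes.

### B. Hardness for Codes, Lattices, and Subspaces

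**Constant Gaps without PCPs.** Bhattiprolu, Guruswami, Lee, and Ren [3] linearize a system of quadratic equations, obtain a constant gap in sparsity, and amplify it by tensoring. They build on the tensor codes of Austrin and Khot [11]. Their proof over $\mathbb F_q$ is short, but it relies on a factor $1+1/q$ that is unavailable over $\mathbb R$. Over the reals, they use a random gadget whose analysis needs chaining, small-ball estimates, a local density bound, and a probabilistic Sauer–Shelah lemma. Their gap counts exactly nonzero entries, whereas Theorem 2 must also exclude approximate fits. Bhattiprolu [12] treats an analytic notion of sparsity, using a randomized multiscale test for proximity to the hypercube.

**Polynomial Gaps.** OpenAI [5] proves polynomial-factor hardness for the closest vector and binary nearest codeword problems. Its tables are indexed by an evaluation point and a value, and their power sums must be low-degree polynomials. See also [13], and the account of Song's sharpening in [14]. Eq. (3) is a real, two-moment version of this device. Those works impose many moments over finite fields and recover an assignment algebraically. Hair and Sahai [4] obtain the factor $m^{1-\delta}$ for minimum distance over every field, using tables on points, lines, and planes, a collision bound, and a low-degree test. These longer arguments reach larger factors than Theorem 2, for different problems.

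**Classical Ingredients.** Encoding an assignment by its multilinear extension follows Babai, Fortnow, and Lund [15]. Tables with signed entries appear in [10] and as the super-assignments of [16]. Lemma 7 below is a quantitative form of the Schwartz–Zippel argument [17], [18].

## VI. Conclusion

We proved the inapproximability of G-MC and G-TLS directly from 1-in-3 SAT. The gap comes from three families of linear equations, analyzed by a variance computation and three-point interpolation. The proof gives the approximation factor of [1] for every polynomial residual slack, through a deterministic reduction. It does not give a polynomial factor, since each product multiplies the size by $N$ and the gap by only $3/2$.

## Appendix 1: Proof of Results in Section IV

### A. Preliminary Result

**Lemma 7 (One Large Value Gives Many).** *Let $F$ be a real $h$-variate polynomial of degree at most $2$ in each variable, and let $\mathbf u\in\mathcal G$. Then $|F(\mathbf t)|\ge|F(\mathbf u)|/T^3$ for at least $T/2$ points $\mathbf t\in\mathcal G$.*

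*Proof.* Write $B=4h$, so that $T=B^h$, and call $0,\dots,B-1$ the *nodes*. Let $f$ be a univariate polynomial of degree at most $2$, and let $u$ be a node. For any three distinct nodes $t_1,t_2,t_3$, Lagrange interpolation gives
$$|f(u)|=\Big|\sum_{i=1}^3f(t_i)\prod_{i'\ne i}\frac{u-t_{i'}}{t_i-t_{i'}}\Big|\le3B^2\max_i|f(t_i)|\le B^3\max_i|f(t_i)|.$$
Hence all but at most two nodes $t$ satisfy $|f(t)|\ge|f(u)|/B^3$.

Now replace the coordinates of $\mathbf u$ one at a time. At each step, at least $B-2$ choices of the new coordinate reduce $|F|$ by a factor of at most $B^3$. This produces at least
$$(B-2)^h=T\Big(1-\frac1{2h}\Big)^h\ge\frac T2$$
distinct points at which $|F|\ge|F(\mathbf u)|/B^{3h}=|F(\mathbf u)|/T^3$. $\square$

### B. Proof of Proposition 5

*a) Proof that $\mathcal V$ is always $(T,\eta)$-heavy.* Call an entry *large* if its absolute value is at least $\eta$. Each of the $T$ tables has $L$ entries summing to $1$. Since $1/L\ge\eta$, each table has a large entry.

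*b) Proof that a satisfiable formula gives a sparse vector.* Let $\sigma:\{0,1\}^h\to\{0,1\}$ be a satisfying assignment, and set
$$P(\mathbf t)=\sum_{\mathbf u\in\{0,1\}^h}\sigma(\mathbf u)\prod_{i:\,u_i=1}t_i\prod_{i:\,u_i=0}(1-t_i),\qquad Q=P^2.$$
Since $P=\sigma$ on $\{0,1\}^h$, eqs. (1) and (2) hold. For $\mathbf t\in\mathcal G$, the value $P(\mathbf t)$ is an integer of absolute value at most $2^h(4h)^h\le T^2$, so it lies in $\mathcal J$. Set $z_{\mathbf t,j}=1$ if $j=P(\mathbf t)$, and $z_{\mathbf t,j}=0$ otherwise. Then eq. (3) holds, and $\mathbf z$ has exactly $T$ ones.

*c) Proof that an unsatisfiable formula forces $3T/2$ large entries.* Let $\mathbf z,P,Q$ satisfy eqs. (1)–(3), and put $F=Q-P^2$. This polynomial has degree at most $2$ in each variable.

Some $\mathbf u\in\{0,1\}^h$ has $P(\mathbf u)$ at distance at least $1/3$ from both $0$ and $1$. Otherwise, rounding these values to $\{0,1\}$ would turn each sum in eq. (1) into an integer at distance less than $1$ from $1$, giving a satisfying assignment. By eq. (2),
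$$|F(\mathbf u)|=|P(\mathbf u)|\,|1-P(\mathbf u)|\ge1/9.$$
Lemma 7 now gives
$$|F(\mathbf t)|\ge\frac1{9T^3}\quad\text{for at least }T/2\text{ points }\mathbf t\in\mathcal G.\tag{5}$$

Suppose that table $\mathbf t$ has only one large entry, at position $j_0$. By eq. (3), $F(\mathbf t)$ is the variance of this table. Variance is unchanged by a shift, so
$$F(\mathbf t)=\sum_jz_{\mathbf t,j}(j-j_0)^2-\Big(\sum_jz_{\mathbf t,j}(j-j_0)\Big)^2.$$
The large entry contributes zero to both sums. Every other term has $|z_{\mathbf t,j}|<\eta$ and $|j-j_0|<L$. Using $L\eta\le1$ and $N>18$, we obtain
$$|F(\mathbf t)|\le L^3\eta+(L^2\eta)^2\le2L^3\eta=\frac2{NT^3}<\frac1{9T^3}.$$

Thus every table counted in eq. (5) has at least two large entries. All other tables have at least one, by part a). The total is at least $3T/2$. $\square$

### C. Proof of Proposition 6

If $\mathbf z=\mathbf y-\mathbf A\mathbf x$ and $\mathbf z'=\mathbf y'-\mathbf A'\mathbf x'$, then choosing $\mathbf x'_i=z_i\mathbf x'$ in eq. (4) gives $\mathbf z\otimes\mathbf z'$.

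For the second claim, take any vector of the form (4), and let $\mathbf z=\mathbf y-\mathbf A\mathbf x\in\mathcal U$. At least $K$ indices $i$ have $|z_i|\ge\eta$. For each of them, block $i$ equals $z_i(\mathbf y'-\mathbf A'\mathbf x'_i/z_i)$, which is $z_i$ times a vector of $\mathcal U'$. That block therefore has at least $K'$ entries of absolute value at least $\eta\eta'$. $\square$

## Appendix 2: Proof of Theorem 2

We show that an approximation algorithm for either problem decides Problem 3 in quasi-polynomial time. We may assume that $n$ is large. We may also assume $\mathcal V\ne\emptyset$, since otherwise the formula is unsatisfiable by Proposition 5(b).

### A. Construction of the Instance

Set
$$c=\lceil3/\delta\rceil,\qquad k=h^c,\qquad m=N^k,\qquad K=T^k.$$
Since $\log N=O(h\log h)$, we have $\log m\le h^{c+2}$ for large $n$. Thus $m$ is quasi-polynomial in $n$. Moreover,
$$\log\lambda(m)\le h^{(c+2)(1-\delta)}\le h^{c-1}\le k/2,\qquad\text{so}\qquad\lambda(m)<(3/2)^k.\tag{6}$$

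Choose a positive integer $R=\mathrm{poly}(m)$ with
$$R^2>p(m)+\tau^2+\epsilon^2m.$$
Let $\mathcal V_1=\mathcal V$ and $\mathcal V_{i+1}=\mathcal V\circ\mathcal V_i$. Our instance consists of the $m$ linear measurements defined by the rescaled subspace $Rm^4\,\mathcal V_k$. By eq. (4), $\mathcal V_k$ has at most $km$ unknowns, and each of its nonzero coefficients is a product of at most $k$ coefficients of $\mathcal V$. The instance is therefore computable in time $\mathrm{poly}(m)$.

If $\rho(\mathbf x,\mathcal O)<R$, in either norm, then $\mathcal O$ contains every $i$ with $r_i(\mathbf x)\ge R$. Since $\eta^k=m^{-4}$, Propositions 5 and 6 give the following statements.

- **S₀.** For every formula, $\rho(\mathbf x,\mathcal O)<R$ implies $|\mathcal O|\ge K$.
- **S₁.** If the formula is satisfiable, some pair $(\mathbf x^\circ,\mathcal O^\circ)$ has $\rho(\mathbf x^\circ,\mathcal O^\circ)=0$ and $|\mathcal O^\circ|=K$.
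- **S₂.** If the formula is unsatisfiable, $\rho(\mathbf x,\mathcal O)<R$ implies $|\mathcal O|\ge(3/2)^kK$.

In S₁, the set $\mathcal O^\circ$ is the support of the $k$-th tensor power of the vector in Proposition 5(b).

### B. Proof that Satisfiable Formulas Meet the Promise

*a) G-MC.* The pair in S₁ is feasible. Every feasible pair has $\rho\le\tau<R$, so it rejects at least $K$ measurements by S₀. Hence the pair in S₁ is optimal, and every optimal solution has $|\mathcal O|=K$ and $\rho\le\tau$.

*b) G-TLS.* The pair in S₁ costs $\epsilon^2K<R^2$. Any pair costs at least $\rho^2+\epsilon^2|\mathcal O|$, because $\nu_\ell(\mathcal O)\ge1$ unless $\mathcal O=\mathcal M$, in which case $\rho=0$. A pair of cost at most $\epsilon^2K$ therefore has $\rho<R$, and so $|\mathcal O|\ge K$ by S₀. This forces $|\mathcal O|=K$ and $\rho=0$. Hence the pair in S₁ is optimal, and every optimal solution has $|\mathcal O|=K$ and $\rho=0$.

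In both cases, conditions (i) and (ii) of Theorem 2 hold with the known number $K$.

### C. Proof that G-MC and G-TLS are Inapproximable

Run the supposed algorithm on the instance, giving it $K$ and stopping it at its time bound. Accept the formula exactly when the algorithm outputs a pair with
$$|\mathcal O|<(3/2)^kK\qquad\text{and}\qquad\rho^2(\mathbf x,\mathcal O)<R^2.\tag{7}$$
Both conditions can be checked in rational arithmetic.

If the formula is satisfiable, Appendix 2-B shows that every $(\lambda(m),p(m))$-approximation has $|\mathcal O|\le\lambda(m)K$ and $\rho^2\le\tau^2+p(m)$. By eq. (6) and the choice of $R$, it satisfies eq. (7). We therefore accept with probability at least $2/3$.

If the formula is unsatisfiable, S₂ shows that no pair satisfies eq. (7), so we never accept.

The total running time is $2^{(\log m)^{O(1)}}=2^{(\log n)^{O(1)}}$. Since Problem 3 is NP-complete, $\mathsf{NP}\subseteq\mathsf{BPTIME}(n^{\mathrm{poly}\log n})$. If the approximation algorithm is deterministic, so is the whole procedure, and $\mathsf{NP}\subseteq\mathsf{DTIME}(n^{\mathrm{poly}\log n})$. $\square$

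## References

[1] P. Antonante, V. Tzoumas, H. Yang, and L. Carlone, "Outlier-robust estimation: Hardness, minimally tuned algorithms, and applications," *IEEE Trans. Robotics*, 2021, arXiv:2007.15109.

[2] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," in *COLT*, 2015, arXiv:1412.4832.

[3] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren, "Inapproximability of finding sparse vectors in codes, subspaces, and lattices," in *FOCS*, 2025, arXiv:2410.02636.

[4] I. M. Hair and A. Sahai, "Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more," arXiv:2612.12869, 2026.

[5] OpenAI, "$n^{1/400}$-hardness of the Euclidean closest vector problem," 2026, Chapter 7 of https://cdn.openai.com/pdf/ten-proofs-oai.pdf.

[6] T. J. Schaefer, "The complexity of satisfiability problems," in *STOC*, 1978.

[7] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

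[8] T.-J. Chin, Z. Cai, and F. Neumann, "Robust fitting in computer vision: Easy or hard?" in *ECCV*, 2018, arXiv:1802.06464.

[9] V. Tzoumas, P. Antonante, and L. Carlone, "Outlier-robust spatial perception: Hardness, general-purpose algorithms, and guarantees," in *IROS*, 2019, arXiv:1903.11683.

[10] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *J. Comput. Syst. Sci.*, vol. 54, 1997.

[11] P. Austrin and S. Khot, "A simple deterministic reduction for the gap minimum distance of code problem," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[12] V. Bhattiprolu, "Inapproximability of $\ell_1\to\ell_2$ subspace distortion," arXiv:2611.22531, 2026.

[13] I. M. Hair and A. Sahai, "Polynomial-factor deterministic NP-hardness for SVP in every $\ell_p$ norm with $p>2$," arXiv:2608.14529, 2026.

[14] S. Gao, "Mathematics and efficiency of Song's CVP hardness reduction," arXiv:2610.39211, 2026.

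[15] L. Babai, L. Fortnow, and C. Lund, "Non-deterministic exponential time has two-prover interactive protocols," *Comput. Complexity*, vol. 1, 1991.

[16] I. Dinur, G. Kindler, R. Raz, and S. Safra, "Approximating CVP to within almost-polynomial factors is NP-hard," *Combinatorica*, vol. 23, 2003.

[17] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, vol. 27, 1980.

[18] R. Zippel, "Probabilistic algorithms for sparse polynomials," in *EUROSAM*, 1979.
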